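# Comparing IV payoffs across populations with unordered treatments: Lower bounds and the role of the auxiliary assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinesen et al. (2022) correlate IV payoffs to fields of study across two countries after correcting for estimation error. We ask how accurately any method can recover such a correlation from $K$ independent cells with $n$ applicants per instrument value. The number of fields is fixed, outcomes and payoffs are bounded, payoff variances are bounded away from zero, and every first-stage matrix has smallest singular value at least a small number $p$. We prove lower bounds on the error, and attain them up to constant factors, constants in the exponent, and a term of order $p^{-2}K^{-1/3}$. With unlimited cells, the worst-case width of the identified set decays exponentially in $n\sqrt p$ under the irrelevance assumption. Without irrelevance, and with four or more fields, it decays exponentially in only $np$. The faster rate extends to the model in which each applicant has a single default field, and is lost if any one further principal stratum is admitted. The lower bounds hold even when defiers cause no bias in the IV estimand.

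## 1 Introduction

Comparing instrumental variables (IV) estimates across populations is difficult because each estimate is noisy. A common remedy is to subtract the average squared standard error from the variance of the estimates. This is justified when the estimates are unbiased. An IV estimate, however, involves the inverse of an estimated first stage, and with multiple unordered treatments that first stage is a matrix.

Heinesen et al. (2022) apply this remedy to payoffs to fields of study in Norway and Denmark, and obtain a correlation of 0.65. They also study the two auxiliary assumptions of Kirkeboen et al. (2016), irrelevance and next-best. Violations of these assumptions bias the IV estimand only if average payoffs differ across complier and defier groups. We determine how far any procedure can improve on their error correction.¹ The answer depends on the auxiliary assumptions even when all groups have the same average payoffs.

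In Section 2, we set out a sampling model with many cells and describe the principal strata allowed by each assumption. One class of strata turns out to be central. It consists of applicants who either take the field they are assigned or fall back on a single default field.²

In Section 3, we bound the minimax error from both sides under every combination of the two assumptions. Three different exponents arise. The device of pairing polynomial approximation with moment matching is well known.³ The new issue is to determine which models of unordered choice allow the first-stage *matrix* to be inverted by a polynomial of low degree. In the single-default model, degree of order $p^{-1/2}$ suffices, although the matrix can have complex eigenvalues and off-diagonal entries of either sign. In every larger model, order $p^{-1}$ applicants per instrument value are needed.

In Section 4, we translate the bounds into conditions for identification and consistent estimation. Two distinctions that play little role in the analysis of Heinesen et al. matter here. The first is between three and four fields. The second is whether next-best is imposed on everyone or only on applicants who respond to the instrument. Section 5 concludes.

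---

¹ The closest earlier work is de Chaisemartin and Deeb (2026), on multi-site experiments. They point out that site-specific LATEs generally lack unbiased estimators, so the usual correction does not apply. They identify a variance of LATEs weighted by squared first stages, and a lower bound on the complier-weighted variance. We keep the original target, allow matrix first stages, and bound the error of every estimator. That a known first-stage sign helps estimation goes back at least to Andrews and Armstrong (2017), for one treatment and Gaussian errors.

² This is the encouragement model of Bai et al. (2026), who derive its sharp testable implications. They also observe that it coincides with the monotonicity condition used here for three treatments, but not for four.

³ See Lepski et al. (1999), Cai and Low (2011), and especially Wu and Yang (2019), whose Chebyshev constructions we adapt. The exponent in our Proposition 1 has the same form as theirs for estimating support size.

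## 2 Comparing payoffs with multiple unordered treatments

### 2.1 Models and assumptions

There are $m+1\ge2$ fields $d\in\{0,\dots,m\}$, and field 0 is the stated next-best alternative. The instrument $Z$ takes the same values. An applicant has potential outcomes $y^j\in[-1,1]$ and a principal stratum $t$, where $t(k)$ is the field she chooses when $Z=k$.

**Assumption 1** (IV assumptions).

(a) *Exclusion:* $d=t(Z)$ and $y=y^d$.

(b) *Independence:* $(t,y^0,\dots,y^m)\perp Z$.

(c) *Monotonicity:* if $t(k)=j$ for some $k$, then $t(j)=j$.

For $k,j\in\{1,\dots,m\}$, the first stage, reduced form and IV payoffs are
$$A_{kj}=P(d=j\mid Z=k)-P(d=j\mid Z=0),\qquad \delta_k=\mathbb E[y\mid Z=k]-\mathbb E[y\mid Z=0],\qquad \beta=A^{-1}\delta .$$

A *cell* is a pair of such populations, one in country $N$ and one in country $D$. It might collect the applicants from one cohort with a given next-best field. We draw $K$ cells independently from an unknown distribution $G$. In each cell and country, we observe $(y,d)$ for $n$ independent applicants in each arm $Z=0,\dots,m$. The target is
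$$\rho(G)=\operatorname{Corr}(\beta^N_J,\beta^D_J),$$
where the cell is drawn from $G$ and $J$ is independent and uniform on $\{1,\dots,m\}$.

**Assumption 2** (Regularity). In each country:

(a) *Rank:* the smallest singular value satisfies $\sigma_{\min}(A)\ge p$ in every cell.

(b) *Bounded payoffs:* $|\beta_j|\le2$ for all $j$ in every cell.

(c) *Variation:* $\operatorname{Var}(\beta_J)\ge\tau^2$.

Part (b) is automatic when the $\beta_j$ are average causal effects.

### 2.2 Principal strata

Each auxiliary assumption restricts the set $\mathcal S$ of strata that may be present. Table 1 lists the sets we use.

**Table 1.** Sets of principal strata

| Set | Interpretation | Condition on a monotone stratum $t$ |
|---|---|---|
| $\mathcal S_{\rm both}$ | Irrelevance and next-best | $t(k)\in\{0,k\}$ for all $k$ |
| $\mathcal S_{\rm both}^+$ | The same, with always takers | $t\in\mathcal S_{\rm both}$ or $t$ is constant |
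| $\mathcal S_{\rm irr}$ | Only irrelevance | $t(k)\in\{t(0),k\}$ for all $k$ |
| $\mathcal S_{\rm sd}$ | Single default | for some $j^*$, $t(k)\in\{j^*,k\}$ for all $k$ |
| $\mathcal S_{\rm nb}$ | Only next-best | $t(0)=0$ |
| $\mathcal S_{\rm all}$ | Neither | none |

The first four sets are increasing, and $\mathcal S_{\rm sd}$ allows both next-best defiers and irrelevance defiers. A stratum outside $\mathcal S_{\rm sd}$ has
$$t(k)=j\ne k,\qquad t(k')=j'\ne k',\qquad j\ne j'. \tag{1}$$
Monotonicity gives $t(j)=j$ and $t(j')=j'$, so these four fields are distinct. Hence $\mathcal S_{\rm sd}=\mathcal S_{\rm all}$ with three fields or fewer.

### 2.3 An example

Take two fields, $n=1$, and both auxiliary assumptions. Outcomes are $\pm1$, with $\mathbb E[y^0\mid t]=0$ and $\mathbb E[y^1\mid t]=\beta$. In country $N$ everyone complies, and $\beta^N=\pm1/2$ with equal probability. In country $D$, independently of $\beta^N$, the complier share $a$ is 0.1 in five sixths of the cells and 0.5 in the rest.

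Suppose $\beta^D=\beta^N$ when $a=0.1$, and $\beta^D=-\beta^N$ otherwise. Then $\rho=2/3$. Reversing the sign of every $\beta^D$ gives $\rho=-2/3$. Given $\beta^N$, the law of the data from country $D$ depends only on the means of $a$ and $a\beta^D$. The latter is zero in both cases, so no number of cells reveals the sign of $\rho$.

## 3 Accuracy of the comparison under alternative assumptions

The minimax error is
$$R(\mathcal S)=\inf_{\hat\rho}\ \sup_G\ \mathbb E|\hat\rho-\rho(G)|,$$
where $G$ satisfies Assumptions 1–2 and uses only strata in $\mathcal S$. The estimator may depend on $\mathcal S$, $p$ and $\tau$. Throughout, $\ell=\min\{n,\log K\}$.

We say that $\mathcal S$ **has exponent** $x=x(n,K,p)$ if, with $\kappa=\min\{x,\log K\}$,
$$\frac1{2\cosh(C\kappa)}\ \le\ R(\mathcal S)\ \le\ Ce^{-c\kappa}+Cp^{-2}K^{-1/3} \tag{2}$$
for all $n\ge1$, $K\ge3$, $0<p\le p_0$ and $0<\tau\le\tau_0$. Here $p_0,\tau_0>0$ depend only on $m$. The positive constants $c,C$ depend only on $m$ and $\tau$, and may change from line to line.

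In the populations that give the lower bounds, $\mathbb E[y^j-y^0\mid t]=\beta_j$ for every stratum $t$. Every bias term in Propositions 1–3 of Heinesen et al. is therefore zero.

### 3.1 Assuming both irrelevance and next-best

**Proposition 1.** *Suppose Assumptions 1–2 hold. Then $\mathcal S_{\rm both}$ has exponent $(np\ell)^{1/2}$.*

*Proof.* See Appendices A and B. ∎

Here $A$ is diagonal, and its entries are complier shares. A small share is estimated with a correspondingly small variance, because nobody but a complier enters the assigned field.

### 3.2 Assuming only irrelevance, or only a single default

**Proposition 2.** *Suppose Assumptions 1–2 hold. Then $\mathcal S$ has exponent $(np^2\ell^3)^{1/4}$ if*

*(a) $\mathcal S_{\rm both}^+\subseteq\mathcal S\subseteq\mathcal S_{\rm sd}$, or*

*(b) there are three fields and $\mathcal S=\mathcal S_{\rm nb}$.*

*Proof.* See Appendices A and B. ∎

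Always takers alone change the exponent. They drop out of the IV estimand, as Heinesen et al. note in their footnote 5, but they add noise to the first stage. Once they are present, defiers with a single default cause no further change in the exponent.

The reason is that a single default makes $A$ behave like a positive number. The coefficients of its characteristic polynomial are those of a graph Laplacian. After rescaling, they are also the coefficients of a polynomial with real positive roots. We use these roots in place of the eigenvalues of $A$, and so need to approximate $1/x$ on only one side of zero.

### 3.3 Assuming only next-best, or neither

**Proposition 3.** *Suppose Assumptions 1–2 hold and there are at least four fields. Then a set $\mathcal S\subseteq\mathcal S_{\rm all}$ has exponent $(np^2\ell)^{1/2}$ if*

*(a) $\mathcal S\supseteq\mathcal S_{\rm nb}$, or*

*(b) $\mathcal S$ strictly contains $\mathcal S_{\rm sd}$.*

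*Proof.* See Appendices A and B. ∎

Part (b) shows that the range in Proposition 2(a) cannot be extended above $\mathcal S_{\rm sd}$ by even one stratum. With two defaults, flows between fields can cancel, and the first stage can approach a singular matrix from both sides. Part (a) shows that this also happens when every stated next-best field is correct.

## 4 Implications for identification and estimation

### 4.1 How many applicants are needed

Let $\Delta(\mathcal S)$ be the supremum of $|\rho(G)-\rho(G')|$ over admissible pairs that give the same law to the data from a cell. This is the worst-case width of the identified set.

**Corollary 1.** *Suppose Assumptions 1–2 hold with $p\le p_0$ and $\tau\le\tau_0$. Let $\kappa=n\sqrt p$ in the cases of Propositions 1–2, and $\kappa=np$ in those of Proposition 3. Then*
$$\frac{2}{\cosh(C\kappa)}\le\Delta(\mathcal S)\le Ce^{-c\kappa}.$$

*Proof.* For the lower bound, apply Lemma 2 with $\log K\ge n$. For the upper bound, $\Delta\le2R$ for every $K$, so let $K\to\infty$ in (2). ∎

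No error correction is therefore consistent over the model when $n$ is fixed. When $\kappa$ is small, the same data are compatible with correlations near $1$ and near $-1$.

**Corollary 2.** *Fix $m$ and $\tau\le\tau_0$. Along any sequence with $p\le p_0$ and $p^6K\to\infty$, we have $R(\mathcal S)\to0$ if and only if $n/n^*\to\infty$, with $n^*$ as in Table 2.*

*Proof.* The last term of (2) vanishes, so $R\to0$ if and only if $\kappa\to\infty$. Substitute $\ell=\min\{n,\log K\}$ in each exponent. ∎

**Table 2.** Applicants needed per cell and arm

| Assumptions | Fields | $n^*$ |
|---|---|---|
| Both, without always takers | any | $\max\{p^{-1/2},\ 1/(p\log K)\}$ |
| Both with always takers, only irrelevance, or single default | any | $\max\{p^{-1/2},\ 1/(p^2\log^3K)\}$ |
| Only next-best, or neither | three | $\max\{p^{-1/2},\ 1/(p^2\log^3K)\}$ |
| Only next-best, or neither | four or more | $\max\{p^{-1},\ 1/(p^2\log K)\}$ |

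With a first stage of size $p$, the usual standard error of a single payoff is of order $(np^2)^{-1/2}$. Every row of Table 2 allows $np^2\to0$. The correlation can thus be recovered even when individual payoffs are estimated very poorly.

### 4.2 Slopes and first-stage weights

Heinesen et al. also report the slope from regressing Danish on Norwegian payoffs. The bounds (2) hold for this slope as well. It is a function of the same five moments as $\rho$, and it equals $\rho$ in our lower-bound constructions.

They weight each payoff by the number of applicants shifted, and report that population weights give similar results. With equal arm sizes, their weight is proportional to $w_j=\sum_k(|A^N_{kj}|+|A^D_{kj}|)$. Appendix A.3 shows that the lower bounds for $\mathcal S_{\rm both}$, $\mathcal S_{\rm irr}$, $\mathcal S_{\rm nb}$ and $\mathcal S_{\rm all}$, divided by two, also hold for the correlation with these weights. We prove upper bounds only for equal weights.

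## 5 Conclusion

We bounded the accuracy with which IV payoffs can be correlated across populations. Irrelevance and next-best affect this accuracy even when they are not needed to interpret the estimand. The single-default model has the same exponent as irrelevance, and no larger model does.

The results are worst-case statements for independent cells of equal size. They determine the exponents up to constants that depend on the number of fields. They do not imply that the estimate of 0.65 is wrong, since that application has few cells and many applicants in each. They bear most directly on comparisons that split the data finely, for example by program, institution or cohort.

## Appendix A: Proof of the lower bounds

### A.1 Paths to a singular first stage

For a stratum $t$, let $P^t_{kj}=\mathbb 1[t(k)=j]$, with $k,j\in\{0,\dots,m\}$. For weights $\pi$ on strata, put $P(\pi)=\sum_t\pi_tP^t$ and $A(\pi)_{kj}=P(\pi)_{kj}-P(\pi)_{0j}$ for $k,j\ge1$. A vector $v\in\mathbb R^m$ is extended by $v_0=0$. Thus $A(\pi)v=0$ exactly when $P(\pi)v$ is constant.

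A *path* in $\mathcal S$ consists of weights $\pi(a)=\pi+a\gamma$, a vector $v\ne0$ and numbers $\omega_t$ with the following properties.

- **(P1)** For some $a_0>0$ and all $a\in[0,a_0]$, $\pi(a)$ is a probability distribution on $\mathcal S$ and $\sigma_{\min}(A(\pi(a)))\ge|a|$.
- **(P2)** $\sum_t\pi_t(\omega_t+v_j)P^t_{kj}=0$ for all $k,j\in\{0,\dots,m\}$.

The path is *two-sided* if (P1) holds on $[-a_0,a_0]$. It is *regular* if $P(\pi)_{k,t(k)}>0$ for all $k$ whenever $\gamma_t\ne0$.

**Lemma 1.** *There is a path in the case of Proposition 1, a regular path in each case of Proposition 2, and a regular two-sided path in each case of Proposition 3.*

*Proof.* The *never taker* always chooses field 0. The *$k$-complier* chooses $k\ge1$ when $Z=k$, and 0 otherwise. In the first four constructions, $\gamma$ is $1$ on each $k$-complier and $-m$ on the never taker. Then $A(\pi(a))=A(\pi)+aI$.

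*Proposition 1.* Put all of $\pi$ on the never taker. Then $A(\pi)=0$. Take $v=(1,\dots,1)$.

*Proposition 2(a).* Let $\pi$ be uniform on the constant strata. Again $A(\pi)=0$, and we take $v=(1,\dots,1)$.

*Proposition 2(b).* Writing $t=(t(0),t(1),t(2))$, let $\pi$ be uniform on $(0,0,0)$, $(0,1,1)$ and $(0,2,2)$. Every entry of $A(\pi)$ is $1/3$. Take $v=(1,-1)$.

*Proposition 3(a).* Let $s=1/(m+4)$. Put weight $s$ on each of $(0,1,1,0)$, $(0,2,2,2)$ and $(0,0,3,3)$, extended by $t(k)=0$ for $k>3$. Put weight $(\sqrt2-1)s$ on each $k$-complier, and the remainder on the never taker. Then
$$A(\pi)=s\begin{pmatrix}\sqrt2&1&0\\1&\sqrt2&1\\0&1&\sqrt2\end{pmatrix}\oplus(\sqrt2-1)s\,I_{m-3}.$$
Take $v=(1,-\sqrt2,1,0,\dots,0)$.

In all four cases $A(\pi)$ is symmetric and positive semidefinite, and $A(\pi)v=0$. So (P1) holds for small $a_0$. In the fourth case $\pi$ is positive on the support of $\gamma$, so the path is two-sided. The last three are regular by inspection.

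Each stratum used, other than the never taker, enters exactly one field $j\ne0$. Set $\omega_t=-v_j$ for it. This gives (P2) for $j\ge1$. Choose the never taker's $\omega$ so that (P2) holds at $k=j=0$. The sum over $j$ of the left side of (P2) is $\sum_t\pi_t\omega_t+(P(\pi)v)_k$. This does not depend on $k$ and vanishes at $k=0$. Hence (P2) holds at $j=0$ for every $k$.

*Proposition 3(b).* Let $t^*\in\mathcal S$ satisfy (1). Define $u\in\mathbb R^{m+1}$ by
$$u_k=2,\qquad u_{k'}=-2,\qquad u_j=-1,\qquad u_{j'}=1,$$
and zero elsewhere. For each $i\in\{0,\dots,m\}$ there are numbers $x_{ii'}>0$, $i'\ne i$, with
$$u_{t^*(i)}+\sum_{i'\ne i}x_{ii'}(u_i-u_{i'})=0. \tag{3}$$
Indeed, for $i=k$ the first term is $-1$ and all the differences are positive. For $i=k'$ it is $1$ and all are negative. For any other $i$, differences of both signs occur.

The *$(i,i')$-switcher* chooses $i$ when $Z=i$, and $i'$ otherwise. It belongs to $\mathcal S_{\rm sd}$ and has matrix $\mathbf 1\mathbf e_{i'}^\top+\mathbf e_i(\mathbf e_i-\mathbf e_{i'})^\top$. Let $\pi$ be proportional to $1$ on $t^*$, to $x_{ii'}$ on the switchers, and to $1$ on each constant stratum. By (3), $P(\pi)u$ is constant. So $v=u-u_0\mathbf 1$ satisfies $A(\pi)v=0$.

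The matrices of the switchers and constant strata span all matrices with equal row sums, and all these strata have positive weight. The matrix $-P(\pi)\operatorname{diag}(v)$ has equal row sums. It can therefore be written as $\sum_t\pi_t\omega_tP^t$, which is (P2).

Take a singular value decomposition $A(\pi)=USV^\top$. By the same spanning property, there is $\gamma$ supported on switchers and constant strata with $\sum_t\gamma_t=0$ and $A(\gamma)=UV^\top$. Then $A(\pi(a))=U(S+aI)V^\top$ has smallest singular value $|a|$ for small $|a|$. The path is regular and two-sided. ∎

### A.2 Two distributions that are hard to distinguish

**Lemma 2.** *In each case of Propositions 1–3, there are admissible $G^+$ and $G^-$ with $\rho(G^\pm)=\pm\eta$ and $\eta\ge1/\cosh(C\kappa)$. The laws of the full sample under them are within total variation distance $1/2$, and coincide if $n\le\log K$.*

For any estimator, the sum of the errors under $G^+$ and $G^-$ is then at least $2\eta(1-1/2)$. This proves the lower bound in (2).

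*Proof.* **Populations.** Take the path from Lemma 1, and rescale $(v,\omega)$ so that $|v_j|\le1/2$ and $|\omega_t+v_j|\le1/2$. There are finitely many paths for each $m$, so all constants depend only on $m$.

For $b=\pm1$, population $(a,b)$ has strata drawn from $\pi(a)$. Given $t$, its potential outcomes are independent, take the values $\pm1$, and have means $b(\omega_t+v_j)$. Every stratum has average payoffs $bv$, so $\beta=bv$ when $a\ne0$. Let $M_{a,b}$ be the law of the $(m+1)n$ observations from this population. By (P2), $M_{0,1}=M_{0,-1}$.

Let $(a,s)$ be a random pair, specified below, with $p\le|a|\le a_0$, $s=\pm1$ and $\mathbb Es=\eta$. Let $\varepsilon$ be an independent fair sign. Under $G^\pm$, country $D$ has population $(a,\pm\varepsilon s)$. In country $N$ everyone has $t(k)=k$, and the outcomes $y^j=\pm1$ have means $\varepsilon v_j$. Both payoffs have mean zero and variance $\|v\|^2/m$, and their correlation is $\pm\eta$. Assumption 2 holds once $\tau_0^2\le\|v\|^2/m$.

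**Scale.** Put $r=\lceil(m+10)\ell\rceil$. Let $h=c_1\ell/n$ for Proposition 1, and $h=c_1\sqrt{\ell/n}$ otherwise, where $c_1\le\min\{a_0,1\}$ is small. Take $p_0\le c_1/2$.

Fix $b$. The probability of each value $o$ of $(y,d)$ in arm $k$ is affine in $a$, say $f_{ko}+af'_{ko}$. Omitting values whose probability is identically zero, define
$$I_k=\sum_o\frac{(f'_{ko})^2}{f_{ko}+hf'_{ko}},\qquad \mathcal I=\sum_kI_k .$$
For small $c_1$, terms with $f_{ko}>0$ are bounded, and the others are at most $C/h$. On a regular path only the first kind occurs. In either case $n\mathcal Ih^2\le Cc_1\ell$, so we can choose $c_1$ such that
$$8e\,n\mathcal Ih^2\le r. \tag{4}$$

**The case $p>h/2$.** Here $\ell=\log K<n$, because $\ell=n$ would give $h=c_1\ge2p$. Substituting $p>h/2$ in the exponent gives $\kappa\ge c\log K$. Take $a=p$ and $\eta=1/(2K)$. The laws of one cell are within distance $\eta$, so those of the sample are within $1/2$. Also $\eta\ge1/\cosh(C\kappa)$ for large $C$.

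**The case $p\le h/2$.** For Propositions 1–2, consider the $r+1$ extreme points of the degree-$r$ Chebyshev polynomial of $[p,h]$. Let $l_0,\dots,l_r$ be the Lagrange weights that extrapolate from these points to zero. They sum to one. They alternate in sign, as do the values of the Chebyshev polynomial, so
$$\sum_i|l_i|=T_r\Big(\frac{h+p}{h-p}\Big)=\cosh\big(2r\operatorname{artanh}\sqrt{p/h}\big)\le\cosh\big(3r\sqrt{p/h}\big).$$
Let $\eta=1/\sum_i|l_i|$, and let $\nu$ be the signed measure with mass $\eta l_i$ at the $i$th point.

For Proposition 3, do the same on $[p^2,h^2]$, and then split the mass at each point $x$ equally between $\pm\sqrt x$. This gives $1/\eta\le\cosh(3rp/h)$.

In each case the argument of $\cosh$ is at most a constant times the stated exponent. It is also at most $3r\le C\log K$. Hence $\eta\ge1/\cosh(C\kappa)$.

Draw $a$ from the probability measure $|\nu|$, and let $s$ be the sign of $\nu$ at $a$. Then $\mathbb Es=\eta$. Let $\lambda$ be $\nu$ minus a mass $\eta$ at zero. It annihilates polynomials of degree at most $r$, and $|\lambda|$ has total mass at most 2.

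Given $\varepsilon$, the data from country $N$ have the same law under $G^\pm$ and are independent of the data from country $D$. Because $M_{0,1}=M_{0,-1}$, the two laws for country $D$ differ by
$$\pm\int(M_{a,1}-M_{a,-1})\,d\nu(a)=\pm\int(M_{a,1}-M_{a,-1})\,d\lambda(a).$$
The Cauchy–Schwarz inequality, with reference law $M_{h,b}$, gives
$$\Big\|\int M_{a,b}\,d\lambda\Big\|_1^2\le\iint\prod_{k=0}^m\big(1+I_k(a-h)(a'-h)\big)^n\,d\lambda(a)\,d\lambda(a')=\sum_i\phi_i\Big(\int(a-h)^i\,d\lambda\Big)^2 .$$
Here $\phi_i$ is the coefficient of $x^i$ in $\prod_k(1+I_kx)^n$. Thus $0\le\phi_i\le(n\mathcal I)^i/i!$, and $\phi_i=0$ for $i>(m+1)n$. The terms with $i\le r$ vanish.

If $n\le\log K$, then $r>(m+1)n$ and the sum is zero. Otherwise, by $|a-h|\le2h$ and (4), it is at most
$$4\sum_{i>r}\Big(\frac{4e\,n\mathcal Ih^2}{i}\Big)^i\le4\cdot2^{-r}\le4K^{-7}.$$
The distance between the laws of $K$ cells is then at most $2K^{-5/2}<1/2$. ∎

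### A.3 First-stage weights

The four sets named in Section 4.2 use only the first four paths of Lemma 1. On these paths, for small $a_0$, the weight is $w_j(a)=w_j(0)+a$ with $w_j(0)\ge1$. The weighted means are zero by symmetry in $\varepsilon$.

If $p>h/2$, the weights are nonrandom and the weighted correlation is $\pm\eta$. If $p\le h/2$, then $\mathbb E[sa]=0$, and the weighted correlation is
$$\pm\eta\,\frac{\sum_jv_j^2w_j(0)}{\sum_jv_j^2\,(w_j(0)+\mathbb Ea)}.$$
Its absolute value is at least $\eta/2$.

## Appendix B: Proof of the upper bounds

### B.1 Polynomial inverses of the first stage

We define a set $\mathcal A$ that contains every feasible first stage, and a number $\alpha$.

- For Proposition 1, $\mathcal A$ is the set of diagonal matrices with entries in $[0,1]$, identified with $[0,1]^m$, and $\alpha=1/2$.
- For Proposition 2, $\mathcal A$ is the polytope of first stages generated by $\mathcal S_{\rm sd}$, and $\alpha=1/2$.
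- For Proposition 3, $\mathcal A=[-1,1]^{m\times m}$ and $\alpha=1$.

The second set has nonempty interior, because it contains $0$, $\mathbf e_k\mathbf e_k^\top$ and $\mathbf e_k(\mathbf e_k-\mathbf e_j)^\top$ for all $k\neq j$ in $\{1,\dots,m\}$.

**Lemma 3.** *For every integer $r\ge1$ there is a matrix $Q(A)$, polynomial of degree less than $2mr$ in $A$, such that for $A\in\mathcal A$,*
$$\|Q(A)\|\le Cr^{1/\alpha},\qquad\text{and}\qquad\|Q(A)A-I\|\le Ce^{-crp^\alpha}\ \text{ if }\sigma_{\min}(A)\ge p .$$

*Proof.* For $0<\theta<1$, set
$$H(x)=\frac{T_r\big((1+\theta-2x)/(1-\theta)\big)}{T_r\big((1+\theta)/(1-\theta)\big)},\qquad q(x)=\frac{1-H(x)}x .$$
Since $H(0)=1$, $q$ is a polynomial of degree $r-1$. We have $|H|\le1$ on $[0,1]$ and $|H|\le2e^{-2r\sqrt\theta}$ on $[\theta,1]$. Markov's inequality for polynomials gives $|H'|\le2r^2$, and hence $|q|\le2r^2$, on $[0,1]$. Combined with $|q(x)|\le2/x$, this gives $\sqrt x\,|q(x)|\le2r$.

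For Proposition 1, take $\theta=p$ and $Q=\operatorname{diag}(q(A_{kk}))$.

For Proposition 3, take $\theta=p^2/m^2$ and $Q=m^{-2}q(A^\top A/m^2)A^\top$. The singular values of $A$ are at most $m$, and $QA-I=-H(A^\top A/m^2)$. Both claims follow from the singular value decomposition.

For Proposition 2 we proceed in four steps.

**Step 1: A Laplacian.** Let $j^*$ be the applicant's default. Define the $(m+1)\times(m+1)$ matrix $L$ by $L_{kj}=-P(j^*=j,\ t(k)=k)$ for $j\ne k$, with zero row sums. Then
$$P(d=j\mid Z=k)=P(j^*=j)+L_{kj},\qquad\text{so}\qquad A_{kj}=L_{kj}-L_{0j}.$$
Thus $A$ represents the action of $L$ on $\mathbb R^{m+1}$ modulo constant vectors. Write $s_i$ for the sum of the principal minors of order $i$, with $s_0=1$. Since $L\mathbf 1=0$, it follows that $s_i(A)=s_i(L)$ for $i\le m$.

Mixing in a small share of every switcher makes all off-diagonal entries of $L$ negative. Such first stages are dense in $\mathcal A$. By continuity it suffices to prove the two bounds for them, the second under the weaker condition $\sigma_{\min}(A)\ge p/2$. Every proper principal submatrix of $L$ is now strictly diagonally dominant with positive diagonal. Hence $s_1,\dots,s_m>0$, and $A$ is invertible.

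**Step 2: The trace controls the inverse.** For $j\in\{0,\dots,m\}$, let $u^j$ be the unique vector such that $u^j_j=0$ and $Lu^j+\mathbf e_j$ is constant. It is not itself constant. So $Lu^j$ is negative wherever $u^j$ is minimal, and positive wherever $u^j$ is maximal. But $Lu^j$ takes just two values, and takes the smaller one only at $j$. The minimum of $u^j$ is therefore at $j$, and $u^j\ge0$.

Modulo constants, the inverse of $L$ sends $\mathbf e_j$ to $-u^j$. Computing its trace in the basis $\{\mathbf e_j:j\ne k\}$ gives $\operatorname{tr}A^{-1}=\sum_ju^j_k$ for every $k$. (This is Kemeny's constant for the Markov chain with generator $-L$.) Since $(A^{-1})_{kj}=u^j_0-u^j_k$, we obtain
$$|(A^{-1})_{kj}|\le\operatorname{tr}A^{-1}. \tag{5}$$

**Step 3: Real substitutes for the eigenvalues.** We use two published results.

- *Holtz (2005, Theorem 4).* Suppose a square matrix of order $m+1$ has nonpositive off-diagonal entries and nonnegative principal minors. Then the numbers $c_i=s_i/\binom{m+1}i$ satisfy $c_i^2\ge c_{i-1}c_{i+1}$ for $1\le i\le m$.
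- *Kurtz (1992).* Suppose a polynomial has positive coefficients $a_0,\dots,a_m$ with $a_i^2>4a_{i-1}a_{i+1}$ for $1\le i<m$. Then all its roots are real.

The first applies to $L$. Because binomial coefficients are strictly log-concave, it gives $s_i^2>s_{i-1}s_{i+1}$ for $1\le i<m$. The numbers $\hat s_i=2^{-i^2}m^{-i}s_i$ then satisfy the condition of the second. Hence
$$\sum_{i=0}^m\hat s_ix^{m-i}=\prod_{i=1}^m(x+\xi_i),\qquad \xi_i>0 .$$
Comparing coefficients,
$$\sum_i\xi_i=\frac{\operatorname{tr}A}{2m}\le1,\qquad\prod_i\xi_i=2^{-m^2}m^{-m}\det A,\qquad\sum_i\frac1{\xi_i}=2^{2m-1}m\operatorname{tr}A^{-1}. \tag{6}$$
If $\sigma_{\min}(A)\ge p/2$, then $\operatorname{tr}A^{-1}\le2m/p$. All the $\xi_i$ then lie in $[\theta,1]$, where $\theta=p/(4^mm^2)$.

**Step 4: The polynomial.** With this $\theta$, define
$$Q(A)=2^{-m^2}m^{-m}\Big(\prod_iq(\xi_i)\Big)\operatorname{adj}A .$$
The product is a symmetric polynomial of degree at most $m(r-1)$ in the $\xi_i$. Their $i$th elementary symmetric function is $\hat s_i$, which is homogeneous of degree $i$ in $A$. So $Q$ is a polynomial in $A$ of degree less than $mr$.

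By (6), $Q(A)=A^{-1}\prod_i(1-H(\xi_i))$. The bound on $QA-I$ follows from the bound on $H$. By (5) and (6), each entry of $Q(A)$ is at most
$$\sum_i\frac1{\xi_i}\prod_{i'}|1-H(\xi_{i'})|\le2^{m-1}\sum_i|q(\xi_i)|\le m2^mr^2$$
in absolute value. ∎

### B.2 Unbiased estimation of polynomials

Let $W_1,\dots,W_n$ be i.i.d. in $[-2,2]^b$, with mean $\mu$. Let $F$ be a real polynomial of degree at most $g\le n$. Form $U_F$ by replacing each monomial $x_{i_1}\cdots x_{i_k}$ with the average of $W_{s_1,i_1}\cdots W_{s_k,i_k}$ over distinct $s_1,\dots,s_k$. Then $\mathbb EU_F=F(\mu)$.

**Lemma 4.** *Suppose $|F|\le B$ on a compact convex set $\mathcal K$ that has nonempty interior and contains $\mu$. With constants depending only on $\mathcal K$:*

*(a) $\mathbb EU_F^2\le CB^2\exp(Cg^{4/3}n^{-1/3})$.*

*(b) If $\mathcal K$ is a box that contains $W_1$ almost surely, then $\mathbb EU_F^2\le CB^2\exp(Cg^2/n)$.*

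*Proof.* Write $F(\mu+x)=\sum_kF_k[x,\dots,x]$ with symmetric $k$-linear forms $F_k$, and put $V_s=W_s-\mu$. The rule defining $U_F$ sends a product of affine functions to the average of their product at distinct observations. So $U_F$ is the sum over $k$ of the averages of $F_k[V_{s_1},\dots,V_{s_k}]$ over subsets of size $k$. Terms from different subsets are orthogonal, which gives
$$\mathbb EU_F^2=\sum_k\binom nk^{-1}\vartheta_k,\qquad\vartheta_k=\mathbb E\,F_k[V_1,\dots,V_k]^2 .$$
Let $\Gamma=(\Gamma_1+\mathrm i\Gamma_2)/\sqrt2$, where $\Gamma_1,\Gamma_2$ are independent centered Gaussian vectors with the covariance of $W_1$. Wick's formula gives $\mathbb E|F(\mu+z\Gamma)|^2=\sum_kz^{2k}k!\,\vartheta_k$ for real $z$. Since $n!/(n-k)!\ge(n/e)^k$,
$$\mathbb EU_F^2\le\mathbb E\big|F(\mu+\sqrt{e/n}\,\Gamma)\big|^2. \tag{7}$$

By the Bernstein–Walsh inequality, a univariate polynomial of degree at most $g$ that is bounded by $B$ on $[0,1]$ is bounded by $Be^{g\psi(z)}$ at $z\in\mathbb C$. Here $\psi\ge0$ is defined by $\cosh\psi(z)=|z|+|1-z|$. We apply this one coordinate at a time. For $x\in[0,1]$ and $\zeta\in\mathbb C$,
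$$\psi(x+\zeta)\le\min\Big\{2\sqrt{|\zeta|},\ \frac{|\zeta|}{\sqrt{x(1-x)}}\Big\}. \tag{8}$$
Both bounds start from $\psi^2/2\le\cosh\psi-1$. The first then uses the triangle inequality. The second uses $|x+\zeta|\le x+\operatorname{Re}\zeta+|\zeta|^2/(2x)$ and its analogue for $|1-x-\zeta|$.

For (b), rescale the box to $[0,1]^b$. Coordinate $i$ has variance at most $\mu_i(1-\mu_i)$. By (7) and (8),
$$\mathbb EU_F^2\le B^2\,\mathbb E\exp\Big(2g\sqrt{e/n}\sum_i|\Gamma_i'|\Big),$$
where each $\Gamma'_i$ is a centered complex Gaussian with variance at most one. Hölder's inequality and the Gaussian moment generating function give the claim.

For (a), let $\mathcal K$ contain the ball with center $x_0$ and radius $\varrho$. Choose $u_i=\pm\mathbf e_i$ with $u_i^\top(x_0-\mu)\ge0$. Let $X$ be the matrix with columns $(x_0+\varrho u_i-\mu)/b$. By convexity, $\mu+X[0,1]^b\subseteq\mathcal K$.

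In the basis $(u_i)$, $bX=\varrho I+z\mathbf 1^\top$ with $z\ge0$. So $|\det bX|\ge\varrho^b$, and $\|X^{-1}\|\le C$ uniformly in $\mu$. The first bound in (8), applied to $x\mapsto F(\mu+Xx)$, gives
$$|F(\mu+\zeta)|\le B\exp(Cg\|\zeta\|^{1/2}).$$
For any $\epsilon>0$, Young's inequality gives
$$Cgn^{-1/4}\|\Gamma\|^{1/2}\le\epsilon\|\Gamma\|^2+C_\epsilon g^{4/3}n^{-1/3}.$$
For small $\epsilon$ we have $\mathbb Ee^{\epsilon\|\Gamma\|^2}\le C$, so (7) proves (a). ∎

### B.3 The estimator

In each cell and country, arrange the applicants in $n$ groups with one member from each arm. Within group $s$, subtract the field indicators and outcome of the arm-0 member from those of each other member. This gives i.i.d. vectors $W_s$ with mean $(A,\delta)$.

Put $\mathcal K=\mathcal A\times[-2,2]^m$. For Propositions 1 and 3 this is a box containing $W_s$, and we use Lemma 4(b). For Proposition 2 we use Lemma 4(a).

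Let $r=\lfloor c_2\kappa p^{-\alpha}\rfloor$ for a small constant $c_2\le1$. If $r=0$, then $\kappa\le1/c_2$, and the estimator $\hat\rho=0$ satisfies (2). Suppose $r\ge1$. The three exponents give
$$r\le c_2(n\ell)^{1/2}\quad\text{(Propositions 1 and 3)},\qquad r\le c_2n^{1/4}\ell^{3/4}\quad\text{(Proposition 2)}.$$
For small $c_2$, the degree $g=4mr$ is therefore at most $n$, and the exponential factor in Lemma 4 is at most $K^{1/8}$.

Let $\tilde\beta=Q(A)\delta$. Each $\tilde\beta_j$ and $\tilde\beta_j^2$ is a polynomial of degree at most $g$. By Lemma 3, on $\mathcal K$,
$$|\tilde\beta_j|\le Cr^{1/\alpha}\le Cp^{-1}\log^2K.$$
In each country, estimate $\tilde\beta_j$ and $\tilde\beta_j^2$ as in Section B.2. Estimate $\tilde\beta^N_j\tilde\beta^D_j$ by the product of the two countries' estimates, which are independent given the cell. Averaging over $j$ and over cells gives estimates of
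$$\mathbb E\beta_J^N,\quad\mathbb E\beta^D_J,\quad\mathbb E(\beta^N_J)^2,\quad\mathbb E(\beta^D_J)^2,\quad\mathbb E\beta^N_J\beta^D_J .$$

We have $\tilde\beta-\beta=(Q(A)A-I)\beta$, $|\beta_j|\le2$ and $rp^\alpha\ge c_2\kappa/2$. By Lemma 3, each of the five estimates has bias at most $Ce^{-c\kappa}$.

By Lemma 4, each cell's contribution has second moment at most $Cp^{-4}K^{1/4}\log^8K$. Cells are independent, so each estimate has standard deviation at most
$$Cp^{-2}K^{-3/8}\log^4K\le Cp^{-2}K^{-1/3}.$$

Finally, truncate the five estimates to $[-4,4]$. Form the correlation from them, replacing each variance by its maximum with $\tau^2$. This map is Lipschitz, with a constant that depends only on $\tau$, and it returns $\rho(G)$ at the true moments. The upper bound in (2) follows. ∎
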